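\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{booktabs,array}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\Gamma}
\newcommand{\ind}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dre}{\delta^{\mathrm r}}
\newcommand{\dpr}{\delta^{\mathrm p}}
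\newcommand{\MM}{\mathfrak M}
\newcommand{\Sup}{\mathfrak S}
\newtcolorbox{orientation}{colback=black!3,colframe=black!30,boxrule=.35pt,arc=0pt,breakable}

\title{\textbf{Majorizing-measure bounds\\ in two realized metrics}\\[.3em]
\large When do variance balls and jump balls have to meet?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of martingales with jumps induces two random pseudometrics on its
parameter set, a square-function metric $d$ and a jump metric $\delta$. Under a
fixed measure, two heavy balls with the same center can have a very light
intersection. We ask whether a chaining bound has to pay for this. For a finite
family of square-integrable martingales in a $(2,D)$-smooth Banach space, and
any two fixed probability measures $\mu,\nu$, we prove
\[
 \norm{\max_j\osc_T f_j}_{L^p}
 \le C\norm{D\G_\mu(d)+\Lambda_\nu(\delta)+D\sqrt p\,\Delta_d+p\,\Delta_\delta}_{L^p},
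 \qquad p\ge1.
\]
Here $\G$ and $\Lambda$ are the Gaussian and exponential ball-mass integrals,
$\Delta$ denotes a diameter, and $\delta$ is the maximum of the largest realized
jump and a predictable counterpart. No joint balls appear. Without the
predictable counterpart the inequality fails, even for real conditionally
symmetric martingales, although its joint-ball version is true. For real fields
that satisfy only a pairwise Bernstein estimate, joint balls are unavoidable:
the optimized joint-ball functional equals the largest possible expected
oscillation, up to numerical factors and an additive $L^2$ norm of the diameter.
Within that class, the case $\delta=0$ is a converse to the fixed-measure bound
of Bednorz and {\L}ochowski.
\end{abstract}

\tableofcontents

\section*{Reading guide}
The results are stated in Section~\ref{sec:setting}, and the two martingale
inequalities are proved in Sections~\ref{sec:input}--\ref{sec:moments}.
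Section~\ref{sec:consequences} compares them with known bounds.
Section~\ref{sec:pairwise} proves the converse theorem. The counterexample for
realized jumps is in the appendix and can be read on its own.

\medskip
\noindent\textbf{Notation at a glance}
\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{.21\textwidth}p{.72\textwidth}@{}}
\toprule
Symbol & Meaning\\
\midrule
$d$ & Predictable square function of a parameter difference.\\
$\dre$; $\dpr$; $\delta$ & Realized jump size; predictable jump size; their maximum.\\
$\G_\mu(d)$; $\Lambda_\nu(\delta)$ & Ball-mass integrals of the two metrics taken separately.\\
$\Theta_\mu(d,\delta)$ & Ball-mass functional of the two metrics taken jointly.\\
$K_n$; $\E_{i-1}$ & The number $2^{2^n}$; conditional expectation given $\F_{i-1}$.\\
$c$, $C$ & Positive numerical constants, not always the same.\\
\bottomrule
\end{tabular}
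\end{center}

\section{Introduction: from one random metric to two}

Two quantities govern the deviations of a martingale with jumps. At confidence
level $e^{-x}$, its square function enters with the weight $\sqrt x$ and its
jump size with the weight $x$. Applied to the differences $f(t)-f(u)$ of an
indexed family, they become two pseudometrics $d$ and $\delta$ on the parameter
set. A chaining argument then needs an approximation of $t$ that is good in both.

For deterministic metrics this costs nothing. One partitions the set once for
$d$ and once for $\delta$, intersects the partitions, and picks a point in each
cell. For random metrics the points picked in this way would depend on the
noise, and no tail estimate would apply to them. Bednorz and {\L}ochowski
\cite{BL} handle a single random metric by averaging against a measure that is
chosen in advance. With two metrics, their method calls for the mass of an
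\emph{intersection} of balls. This mass can be tiny when each ball has mass
$1/3$. That leads to our question:
\begin{center}
\emph{Is it enough that the variance balls and the jump balls are heavy separately?}
\end{center}
The answer depends on what is known about the field, and on how its jumps are
measured.

\subsection{Historical background}

For processes with Bernstein increments in two deterministic metrics,
Talagrand's theorem bounds the expected supremum by
$\gamma_2(T,d)+\gamma_1(T,\delta)$ \cite[Chapter~2]{Tal14}. Dirksen
\cite{Dirksen} gave the corresponding moment and tail bounds. Entropy bounds for
martingales with jumps were developed by van de Geer \cite{vdG} and Nishiyama
\cite{Nishiyama}. The recent proofs of the Bernoulli theorem \cite{LZ,BMM}
concern independent signs and a deterministic geometry.

For one martingale, the exponential inequality goes back to Freedman
\cite{Freedman}. Pinelis \cite{Pinelis} proved the versions for smooth Banach
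spaces, with optimal growth of the moments. Cox and van Winden
\cite[Theorem~3.6]{CvW} extended the moment inequality to a sequence of
martingales with conditionally symmetric differences. Their bound keeps the
square functions and the largest jumps random, but does not use distances
between members of the family.

Path-dependent balls under a fixed measure occur in the work of Block, Dagan and
Rakhlin on Rademacher trees \cite{BDR}. The closest predecessor of this paper is
\cite{BL}. It proves a moment bound in the realized square-function metric for
predictable Gaussian and Rademacher sums and for continuous martingales. Its
Section~10.3 proposes a two-metric extension and anticipates a joint-ball
construction. We take from \cite{BL} the overall plan: a localized tail
estimate, a fixed measure, and Burkholder's good-$\lambda$ method
\cite{Burkholder}.

Two of our other devices have classical relatives. Truncating increments inside
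a chain is familiar from Ossiander's bracketing argument \cite{Ossiander} and
from Talagrand's chopping maps \cite{Tal14}. Showing that a majorizing measure
is necessary for a whole class of processes, by duality and an extremal process,
is an idea of Fernique and Talagrand; see \cite{Tal90,Bednorz}. The penalized
choice of centers in our version is borrowed from facility location \cite{JV}.

\subsection{The contribution of this paper}

We prove three statements, all for finite parameter sets.

First, separate balls suffice for square-integrable martingales in a common
filtration, provided the jump metric includes a predictable term
(Theorem~\ref{thm:separate}). This establishes the two-integral estimate
proposed in \cite{BL} with no joint balls, and the two measures may differ. The
proof leaves the parameter set. It splices a $d$-neighbor and a
$\delta$-neighbor of $t$ into a new martingale that is close to $f(t)$ in both
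senses.

Second, if the jump metric records only the jumps that occurred, then joint
balls suffice and separate balls do not (Theorem~\ref{thm:realized}).

Third, we determine what can be deduced from pairwise tail estimates alone. Up
to a diameter term, the answer is the joint-ball functional of the best fixed
measure (Theorem~\ref{thm:converse}). In particular, the first result is out of
reach of such estimates.

\section{Setting, notation and the main theorems}\label{sec:setting}

\subsection{The square function and two jump sizes}

The parameter set $T$ is finite and nonempty. The real separable Banach space
$X$ is $(2,D)$-smooth, which means that $D\ge1$ and
\[
 \norm{x+y}^2+\norm{x-y}^2\le2\norm x^2+2D^2\norm y^2,\qquad x,y\in X.
\]
For $t\in T$ let $f_j(t)=\sum_{i\le j}\xi_i(t)$, $0\le j\le N$, be a
square-integrable $X$-valued martingale in a common filtration $(\F_j)$. We
write $\osc_Tf_j=\max_{t,u}\norm{f_j(t)-f_j(u)}$. Conditional expectations are
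computed from regular conditional distributions, so a numerical parameter inside
them may afterwards be given a random value.

\begin{definition}[The realized metrics]
With $\xi_i(t,u)=\xi_i(t)-\xi_i(u)$, set
\begin{gather*}
 d(t,u)^2=\sum_{i\le N}\E_{i-1}\norm{\xi_i(t,u)}^2,\qquad
 \dre(t,u)=\max_{i\le N}\norm{\xi_i(t,u)},\\
 \dpr(t,u)=\inf\Big\{b>0:\sum_{i\le N}\E_{i-1}\big(\norm{\xi_i(t,u)}-b\big)_+\le b\Big\}.
\end{gather*}
The \emph{jump metric} is $\delta=\max(\dre,\dpr)$.
\end{definition}

These are random pseudometrics. For $\dpr$, note that it is a Luxemburg seminorm
for the convex function $(y-1)_+$.

\begin{remark}[How large is the predictable term?]\label{rem:size}
Since $(y-1)_+\le y^2/4$, we have $\dpr\le d/2$, so the jumps need not be
bounded. If they do have predictable bounds
$\norm{\xi_i(t,u)}\le\beta_i(t,u)$, then $\delta\le\max_i\beta_i$. Thus $\delta$
never exceeds the jump scale in the usual Bernstein inequality.
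\end{remark}

\subsection{Separate balls and joint balls}

For a pseudometric $\rho$, let $B_\rho(t,r)$ be the closed ball and $\Delta_\rho$
the diameter of $T$. A \emph{fixed measure} is a nonrandom probability measure
on $T$ with full support. Put $K_n=2^{2^n}$ and
\[
 r_n(t;\rho,\mu)=\min\{r\ge0:\mu(B_\rho(t,r))\ge1/K_n\},\qquad n\ge1.
\]

\begin{definition}[The three functionals]
For any two pseudometrics $d,\delta$, let $\rho_n=2^{n/2}d+2^n\delta$ and
\begin{gather*}
 \G_\mu(d)=\max_t\int_0^{\Delta_d}\sqrt{\log\frac e{\mu(B_d(t,r))}}\,dr,\qquad
 \Lambda_\nu(\delta)=\max_t\int_0^{\Delta_\delta}\log\frac e{\nu(B_\delta(t,r))}\,dr,\\
 \Theta_\mu(d,\delta)=\Delta_{d+\delta}+\max_t\sum_{n\ge1}r_n(t;\rho_n,\mu).
\end{gather*}
\end{definition}

All three increase with the metrics. For $r<\Delta_\rho$, the quantity
$\log(e/\mu(B_\rho(t,r)))$ is comparable to $2^n$, where $n$ is the last index
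with $r_n(t;\rho,\mu)>r$, or $n=0$ if there is none. Summing geometric series
under the integral gives
\begin{equation}\label{eq:dyadic}
 \Theta_\mu(d,0)\asymp\G_\mu(d),\qquad \Theta_\nu(0,\delta)\asymp\Lambda_\nu(\delta),
\end{equation}
with numerical constants. When both metrics are present, a ball of $\rho_n$
contains only points that are close to its center in both.

\subsection{Statements}

\begin{theorem}[Separate balls]\label{thm:separate}
For the martingales above, all fixed measures $\mu,\nu$ and all $p\ge1$,
\begin{equation}\label{eq:separate}
 \norm{\max_{j\le N}\osc_Tf_j}_{L^p}
 \le C\norm{D\G_\mu(d)+\Lambda_\nu(\delta)+D\sqrt p\,\Delta_d+p\,\Delta_\delta}_{L^p}.
\end{equation}
\end{theorem}

\begin{theorem}[Realized jumps only]\label{thm:realized}
\textup{(a)} For the same martingales, every fixed measure $\mu$ and all $p\ge1$,
\begin{equation}\label{eq:joint}
 \norm{\max_{j\le N}\osc_Tf_j}_{L^p}
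 \le C\norm{\Theta_\mu(Dd,\dre)+D\sqrt p\,\Delta_d+p\,\Delta_{\dre}}_{L^p}.
\end{equation}
\textup{(b)} For every integer $J\ge2$ and every $\epsilon>0$ there are a finite
family of real martingales with conditionally symmetric differences and a fixed
measure $\mu$ such that
\[
 \G_\mu(d)\le C\sqrt{\log J}\quad\text{and}\quad\Lambda_\mu(\dre)\le\epsilon
 \quad\text{a.s.},\qquad\text{but}\qquad \E\osc_Tf_N\ge J/2.
\]
Hence $\delta$ cannot be replaced by $\dre$ in \eqref{eq:separate}.
\end{theorem}

In the last theorem there is no filtration, and $(d,\delta)$ is an arbitrary
pair of random pseudometrics on $T$.

\begin{definition}[Bernstein fields]
A real random field $(Y_t)_{t\in T}$, defined jointly with $(d,\delta)$, is a
\emph{Bernstein field} if, for all $t,u\in T$, $a>0$ and $x\ge1$,
\begin{equation}\label{eq:Bernstein}
 \Pp\{|Y_t-Y_u|>a,\ \sqrt x\,d(t,u)+x\,\delta(t,u)\le a\}\le3e^{-x}.
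\end{equation}
Given the law of $(d,\delta)$, let $\Sup$ be the supremum of $\E\osc_TY$ over all
Bernstein fields, and let $\MM$ be the infimum of $\E\Theta_\mu(d,\delta)$ over
all fixed measures.
\end{definition}

For real martingales, $f_N/12$ is a Bernstein field by Lemma~\ref{lem:tail}
below. For $\delta=0$, condition \eqref{eq:Bernstein} is, up to constants, the
increment--energy estimate \cite[Lemma~3.2]{BL} on which the averaging argument
of that paper rests.

\begin{theorem}[The converse for pairwise estimates]\label{thm:converse}
For every law of $(d,\delta)$,
\begin{equation}\label{eq:converse}
 c\,\MM\le\Sup\le C\big(\MM+\norm{\Delta_{d+\delta}}_{L^2}\big).
\end{equation}
In particular, if the diameter is nonrandom then $\Sup\asymp\MM$. If moreover
$\delta=0$, then $\Sup\asymp\inf_\mu\E\G_\mu(d)$.
\end{theorem}

\begin{orientation}
\textbf{Proof map.} Section~\ref{sec:input} attaches a scale of random seminorms
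to a martingale and proves a tail estimate for each. Section~\ref{sec:chain}
draws nets from the fixed measures and splices their points into new
martingales. Section~\ref{sec:moments} passes to moments. The converse is
obtained from a minimax argument and an explicit field.
\end{orientation}

\section{The probabilistic input: a localized Bernstein inequality}\label{sec:input}

\subsection{One martingale}

Put $\kappa=1/(2D^2)$ and
\[
 h(y)=D^2y^2\quad(0\le y\le\kappa),\qquad h(y)=y-\kappa/2\quad(y\ge\kappa).
\]
This function is convex, increasing and $1$-Lipschitz, and
\begin{equation}\label{eq:h}
 h(y+y')\le D^2y^2+y',\qquad y,y'\ge0.
\end{equation}
For an $X$-valued martingale $g$ with $g_0=0$ and differences $\zeta_i$, write
\[
 g^*=\max_j\norm{g_j},\qquad\zeta^*=\max_i\norm{\zeta_i},\qquad
 Q_b(g)=\sum_i\E_{i-1}h(\norm{\zeta_i}/b).
\]

\begin{lemma}[Joint tail]\label{lem:tail}
For all $b,x>0$,
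\[
 \Pp\{g^*>12bx,\ \zeta^*\le b,\ Q_b(g)\le x\}\le3e^{-x}.
\]
\end{lemma}

\begin{proof}
By scaling, take $b=1$. Let $q_i=\E_{i-1}h(\norm{\zeta_i})$, and split
$\zeta_i=\zeta_i'+\zeta_i''$ with
$\zeta_i'=\zeta_i\ind_{\{\|\zeta_i\|\le\kappa\}}$. Then
$D^2\norm{\zeta_i'}^2\le h(\norm{\zeta_i})$ and
$\norm{\zeta_i''}\le2h(\norm{\zeta_i})$.

We use an inequality of Pinelis \cite{Pinelis}, in the form
\cite[Lemma~2.4]{NV}: for $z\in X$ and a bounded centered random vector $\eta$,
\[
 \E\cosh\norm{z+\eta}\le\big[1+D^2\E(e^{\|\eta\|}-1-\norm\eta)\big]\cosh\norm z.
\]
The martingale $\tilde g_j=\sum_{i\le j}(\zeta_i'-\E_{i-1}\zeta_i')$ has
differences of norm at most $1$, with conditional second moments at most
$4q_i/D^2$. Since $e^y-1-y\le y^2$ on $[0,1]$, the process
$\cosh\norm{\tilde g_j}\exp(-4\sum_{i\le j}q_i)$ is a supermartingale. The
maximal inequality yields
\[
 \Pp\{\tilde g^*>5x,\ Q_1(g)\le x\}\le2e^{-x}.
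\]
Next let $u_i=\min(\norm{\zeta_i''},1)$. From $e^{u_i}\le1+2u_i$ we get
$\E_{i-1}e^{u_i}\le e^{4q_i}$, and hence
\[
 \Pp\Big\{\sum_iu_i>5x,\ Q_1(g)\le x\Big\}\le e^{-x}.
\]
Finally, $\norm{\E_{i-1}\zeta_i'}=\norm{\E_{i-1}\zeta_i''}\le2q_i$. On
$\{\zeta^*\le1\}$ we therefore have $g^*\le\tilde g^*+\sum_iu_i+2Q_1(g)$.
\end{proof}

For $n\ge1$ define
\[
 |g|_n=2^n\inf\{b>0:\zeta^*\le b,\ Q_b(g)\le2^n\}.
\]
By convexity of $h$, this is a seminorm in $g$ on each outcome. The definition
and \eqref{eq:h} give
\begin{equation}\label{eq:gauge}
 |g|_{n+1}\le2|g|_n,\qquad |f(t)-f(u)|_n\le D2^{n/2}d(t,u)+2^n\dre(t,u).
\end{equation}
Lemma~\ref{lem:tail}, with $b=2^{-n}a$ and $x=10\cdot2^n$, shows that the pair
$(U,V)=(g^*,|g|_n)$ satisfies
\begin{equation}\label{eq:level}
 \Pp\{U>120a,\ V\le a\}\le3\exp(-10\cdot2^n),\qquad a>0.
\end{equation}

\subsection{Many estimates at once}

\begin{lemma}[A union bound over levels]\label{lem:union}
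Fix an integer $m\ge1$ and a number $R>0$. For each $n\ge m$, let $\mathcal L_n$
be a nonrandom collection of at most $K_n^{10}$ pairs of nonnegative random
variables satisfying \eqref{eq:level}. With probability at least $1-e^{-2^m}$,
\[
 U\le240V+120\cdot2^{-n}R
\]
for all $n\ge m$ and all $(U,V)\in\mathcal L_n$ such that $V\le2^nR$.
\end{lemma}

\begin{proof}
Use \eqref{eq:level} at the $2n+1\le K_n$ values $a=2^lR$, $|l|\le n$. Since
$K_n^{11}\le\exp(8\cdot2^n)$, the exceptional events have total probability at
most $3\sum_{n\ge m}\exp(-2\cdot2^n)\le e^{-2^m}$. Outside them, take the least
such $a$ with $a\ge V$. It satisfies $a\le2V+2^{-n}R$.
\end{proof}

\section{Chaining through spliced martingales}\label{sec:chain}

\subsection{Sampling the fixed measure}

A sample from a fixed measure is drawn without looking at the metric.
Nevertheless it is very likely to be a good net at every center.

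\begin{lemma}[Random nets]\label{lem:net}
Let $\rho$ be a pseudometric and let $T_n$ consist of $K_n^2$ independent draws
from $\mu$. With probability at least $1-K_ne^{-K_n}$,
\[
 \rho(t,T_n)\le3r_n(t;\rho,\mu)\qquad\text{for all }t\in T.
\]
\end{lemma}

\begin{proof}
Abbreviate the radii to $r(t)$. Go through the balls $B_\rho(t,r(t))$ in order
of increasing radius, and keep a ball if it is disjoint from those already kept.
Each has mass at least $1/K_n$. Hence at most $K_n$ are kept, and the sample
misses any one of them with probability at most $e^{-K_n}$. The ball at $t$
meets a kept ball of radius at most $r(t)$, all of whose points are within
$3r(t)$ of $t$.
\end{proof}

If the sample is independent of a random $\rho$, the lemma applies conditionally
on $\rho$. We also note that $\sum_{n\ge m}K_ne^{-K_n}\le e^{-2^m}$ for $m\ge1$.

\subsection{Splicing two neighbors}

Suppose that $v$ is close to $t$ in $d$ and that $w$ is close to $t$ in
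$\delta$. We follow the increments of $v$, but never move further than $b$ from
the increments of $w$.

Formally, for $v,w\in T$ and $b>0$, let $\eta_i$ be the radial projection of
$\xi_i(v)$ onto the closed ball of radius $b$ around $\xi_i(w)$:
\[
 \eta_i=\xi_i(w)+\frac{b}{\max(b,\norm{\xi_i(v,w)})}\,\xi_i(v,w).
\]
The \emph{splice} is the martingale
$g_j^{v,w,b}=\sum_{i\le j}(\eta_i-\E_{i-1}\eta_i)$. Its definition does not
involve $t$.

\begin{lemma}[The splice inherits both approximations]\label{lem:splice}
For $t\in T$ and $n\ge1$, almost surely on $\{\delta(t,w)\le b\}$,
\[
 |g^{v,w,b}-f(t)|_n\le6\big(D2^{n/2}d(t,v)+2^nb\big).
\]
\end{lemma}

\begin{proof}
Put $o_i=(\norm{\xi_i(t,w)}-b)_+$ and $z_i=\eta_i-\xi_i(t)$. We have
$\norm{\eta_i-\xi_i(w)}\le b$ and
\[
 \norm{\eta_i-\xi_i(v)}=(\norm{\xi_i(v,w)}-b)_+\le\norm{\xi_i(t,v)}+o_i.
\]
Thus, on every outcome,
\begin{equation}\label{eq:z}
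 \norm{z_i}\le2\min\big(\norm{\xi_i(t,v)},b\big)+o_i.
\end{equation}
The martingale $g=g^{v,w,b}-f(t)$ has differences $z_i-\E_{i-1}z_i$.

On $\{\delta(t,w)\le b\}$ all the $o_i$ vanish, and $\sum_i\E_{i-1}o_i\le b$. By
\eqref{eq:z}, on this event $\norm{z_i}\le2b$ and $\norm{\E_{i-1}z_i}\le3b$, so
the differences of $g$ have norm at most $5b$. For $b'>0$, Jensen's inequality,
\eqref{eq:h} and \eqref{eq:z} give
\[
 Q_{b'}(g)\le\sum_i\E_{i-1}h(2\norm{z_i}/b')
 \le\frac{16D^2d(t,v)^2}{b'^2}+\frac{2b}{b'}.
\]
For $b'=6(D2^{-n/2}d(t,v)+b)$ the last expression is at most
$\frac49 2^n+\frac13\le2^n$. Since also $b'\ge5b$, we obtain $|g|_n\le2^nb'$.
\end{proof}

\subsection{Summing the links}

Fix $p\ge1$. Let $H$ be the random variable inside the norm on the right of
either \eqref{eq:separate} or \eqref{eq:joint}, and let $O^*=\max_j\osc_Tf_j$.

\begin{proposition}[Localized bound]\label{prop:local}
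There is a numerical $C_1$ such that, for both choices of $H$ and every $R>0$,
\[
 \Pp\{O^*>C_1R,\ H\le R\}\le3e^{-3p}.
\]
\end{proposition}

\begin{proof}
Choose the integer $m$ with $3p\le2^m<6p$, and fix $t_0\in T$. For $n\ge m$ draw
samples $T_n$ from $\mu$ and $T_n'$ from $\nu$, each of size $K_n^2$,
independently of $\F_N$. We shall define families $\mathcal G_n$ of at most
$K_n^5$ martingales, indexed by the samples. On $\{H\le R\}$, outside an event of
probability $2e^{-2^m}$, every $t$ will have approximations
$g^{n,t}\in\mathcal G_n$ with
\begin{equation}\label{eq:approx}
 \sum_{n\ge m}|g^{n,t}-f(t)|_n\le CR.
\end{equation}

\emph{Joint balls.} Take $\mathcal G_n=\{f(v):v\in T_n\}$. Apply
Lemma~\ref{lem:net} to $D2^{n/2}d+2^n\dre$. By \eqref{eq:gauge}, the nearest
sample points make the sum in \eqref{eq:approx} at most $3\Theta_\mu(Dd,\dre)$.

\emph{Separate balls.} Take
\[
 \mathcal G_n=\{g^{v,w,b}:v\in T_n,\ w\in T_n',\ b=2^{-l}R,\ 0\le l\le2n\}.
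\]
Two applications of Lemma~\ref{lem:net} provide $v\in T_n$ and $w\in T_n'$ with
$d(t,v)\le3r_n(t;d,\mu)$ and $\delta(t,w)\le3r_n(t;\delta,\nu)$. Because
$\Delta_\delta\le R$, there is a least allowed $b\ge\delta(t,w)$, and
$b\le2\delta(t,w)+4^{-n}R$. For $g^{n,t}=g^{v,w,b}$, Lemma~\ref{lem:splice} gives
\[
 |g^{n,t}-f(t)|_n\le18D2^{n/2}r_n(t;d,\mu)+36\cdot2^nr_n(t;\delta,\nu)+6\cdot2^{-n}R.
\]
Only countably many triples $(v,w,b)$ occur, so the lemma holds for all of them
simultaneously. Now \eqref{eq:approx} follows from \eqref{eq:dyadic}.

\emph{The chain.} A link of level $m$ is a martingale $g-f(t_0)$ with
$g\in\mathcal G_m$. A link of level $n>m$ is a martingale $g-g'$ with
$g\in\mathcal G_n$ and $g'\in\mathcal G_{n-1}$. Since
$(g^{n,t}-f(t))^*\le N2^{-n}|g^{n,t}-f(t)|_n\to0$,
\[
 f(t)-f(t_0)=\big(g^{m,t}-f(t_0)\big)+\sum_{n>m}\big(g^{n,t}-g^{n-1,t}\big).
\]
By \eqref{eq:gauge} and the choice of $m$, we have $|f(t)-f(t_0)|_m\le6R$.
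Together with \eqref{eq:gauge} and \eqref{eq:approx}, this shows that the
seminorms of these links, each taken at its own level, sum to at most $C_0R$.

Given the samples, the links of level $n$ form a nonrandom collection of at most
$K_n^{10}$ martingales. Apply Lemma~\ref{lem:union} to them, with $C_0R$ in place
of $R$. Outside a further event of probability $e^{-2^m}$, we get
$(f(t)-f(t_0))^*\le360C_0R$ for all $t$. The proposition follows with
$C_1=720C_0$.
\end{proof}

\begin{orientation}
\textbf{Why no intersection is needed.} A point lying in two random balls may be
expensive to specify. A splice is specified by one sample point from each ball
and one radius. Its cost is therefore the sum of the two separate costs, just as
for an intersection of deterministic partitions.
\end{orientation}

\section{From the localized bound to moments}\label{sec:moments}

\begin{proof}[Proof of Theorems~\ref{thm:separate} and~\ref{thm:realized}(a)]
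Let $\lambda>0$, let $\tau$ be the first $j$ with $\osc_Tf_j>\lambda$, and put
$\alpha=1/(1+C_1)$. The crossing step adds at most $\Delta_{\dre}\le H$ to the
oscillation. On $\{\tau=k,\ O^*>2\lambda,\ H\le\alpha\lambda\}$ we therefore have
\[
 \max_{j\ge k}\osc_T(f_j-f_k)>(1-\alpha)\lambda=C_1\alpha\lambda.
\]
Under $\Pp(\,\cdot\mid\tau=k)$, the processes $(f_j-f_k)_{j\ge k}$ are
martingales whose differences keep their conditional laws. Deleting the first
$k$ steps decreases $d$, $\dre$ and $\dpr$, and hence $H$. Apply
Proposition~\ref{prop:local} to this family with $R=\alpha\lambda$, and sum over
$k$. The result is
\[
 \Pp\{O^*>2\lambda\}\le\Pp\{H>\alpha\lambda\}+3e^{-3p}\,\Pp\{O^*>\lambda\}.
\]
Multiplying by $p\lambda^{p-1}$ and integrating over $(0,L)$ gives
\[
 2^{-p}\E(O^*\wedge2L)^p\le\alpha^{-p}\E H^p+3e^{-3p}\,\E(O^*\wedge2L)^p.
\]
As $3\cdot2^pe^{-3p}\le1/2$, the last term can be absorbed. Letting $L\to\infty$
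yields $\norm{O^*}_{L^p}\le4\alpha^{-1}\norm H_{L^p}$.
\end{proof}

\section{Consequences of the two bounds}\label{sec:consequences}

\subsection{Empirical processes of adapted observations}

\begin{corollary}\label{cor:empirical}
Let $(Z_i)$ be any adapted sequence with values in a measurable space, and let
$T$ be a finite class of bounded measurable real functions. Put
$\xi_i(t)=t(Z_i)-\E_{i-1}t(Z_i)$ and $d_\infty(t,u)=\norm{t-u}_\infty$. Then
\[
 \E\max_j\osc_Tf_j\le C\Big(\inf_\mu\E\G_\mu(d)+\inf_\nu\Lambda_\nu(d_\infty)\Big).
\]
\end{corollary}

\begin{proof}
Remark~\ref{rem:size} gives $\delta\le2d_\infty$. Use \eqref{eq:separate} with
$p=1$, noting that each ball-mass integral dominates its diameter.
\end{proof}

For independent observations, $d$ is deterministic and this is the
majorizing-measure form of Talagrand's $\gamma_2+\gamma_1$ bound. In the
corollary, $d$ is the realized conditional-variance metric, and the dependence
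is unrestricted.

\subsection{Logarithmic weights and Gaussian sums}

Let $f^1,\dots,f^K$ be square-integrable $X$-valued martingales starting at zero,
with predictable square functions $s_k$ and largest jumps $b_k$. Adjoin $f^0=0$
and, as in \cite[Section~6.1]{BL}, take $\mu(k)=1/(2k(k+1))$ for $k\ge1$, so that
$\mu(0)\ge1/2$. The joint radius of level $n$ at $k$ is at most
$D2^{n/2}s_k+2^nb_k$, and it vanishes once $K_n\ge2k(k+1)$. Thus
\eqref{eq:joint} gives
\[
 \norm{\max_k(f^k)^*}_{L^p}
 \le C\norm{\max_k\Big(D\sqrt{p+\log k}\,s_k+(p+\log k)\,b_k\Big)}_{L^p}.
\]
This has the form of \cite[Theorem~3.6]{CvW}, with an unspecified constant and
without the assumption of conditional symmetry.

Theorem~\ref{thm:separate} also contains the Gaussian bound
\cite[Theorem~2.4]{BL}. For bounded coefficients, split each Gaussian innovation
into $L$ Brownian increments of equal duration. This leaves $d$ unchanged. For
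$q>2$, the sum of the conditional $q$th moments of the increments is
$O(L^{1-q/2})$, so $\Delta_\delta\to0$ in every $L^p$. Since
$\Lambda_\nu(\delta)\le\Delta_\delta\log(e/\min_t\nu(t))$, both jump terms
disappear in the limit. Predictable truncation and Fatou's lemma remove the
boundedness assumption.

\section{What pairwise estimates can prove}\label{sec:pairwise}

In this section $\Delta=\Delta_{d+\delta}$ and $\rho_n=2^{n/2}d+2^n\delta$. Note
that $\rho_{n+1}\le2\rho_n$ and $\rho_n\le2^n\Delta$. Letting $x\to\infty$ in
\eqref{eq:Bernstein} shows that $Y_t=Y_u$ almost surely on $\{\rho_0(t,u)=0\}$.
The field $Y_t=\rho_0(t_0,t)$ satisfies \eqref{eq:Bernstein}, so
\begin{equation}\label{eq:trivial}
 \Sup\ge\tfrac12\E\Delta.
\end{equation}
In proving Theorem~\ref{thm:converse} we may therefore assume
$0<\E\Delta<\infty$.

\subsection{The upper bound}

Fix $\mu$, a Bernstein field $Y$, a number $R>0$ and an integer $m\ge1$. Taking
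$x=10\cdot2^n$ in \eqref{eq:Bernstein} shows that the pair
$(|Y_v-Y_w|,\rho_n(v,w))$ satisfies \eqref{eq:level}. Draw independent samples
$T_n$ from $\mu$, and let $v_n$ be a $\rho_n$-nearest point to $t$ in $T_n$. On
the event of Lemma~\ref{lem:net}, we have $\rho_n(t,v_n)=0$ for large $n$, and
\[
 \rho_m(t_0,v_m)+\sum_{n>m}\rho_n(v_n,v_{n-1})\le2^m\Delta+9\,\Theta_\mu(d,\delta).
\]
Lemma~\ref{lem:union} now gives a numerical $C_2$ such that
$Z=(\osc_TY-C_2\Theta_\mu(d,\delta))_+$ satisfies
\[
 \Pp\{Z>C_22^mR,\ \Delta\le R\}\le2e^{-2^m}.
\]
Since $m$ is arbitrary, $\|Z\ind_{\{\Delta\le R\}}\|_{L^4}\le CR$.

Suppose that $\norm\Delta_{L^2}<\infty$, and put $R_k=2^k\norm\Delta_{L^2}$. Let
$E_0=\{\Delta\le R_0\}$ and $E_k=\{R_{k-1}<\Delta\le R_k\}$. Then
$\Pp(E_k)\le4^{1-k}$, and H\"older's inequality yields
\[
 \E Z\le C\sum_{k\ge0}R_k\Pp(E_k)^{3/4}\le C\norm\Delta_{L^2}.
\]
This is the second inequality in \eqref{eq:converse}.

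\subsection{An extremal field}

We first find a random point that every fixed measure approximates badly. We
then place a peak of the field at that point.

\emph{Step 1: the random point.} Choose $n_1$ with $K_{n_1}\ge2|T|$. For any
probability $\mu$ on $T$, with or without full support, put
\[
 G_\mu(t)=\sum_{n=1}^{n_1}\int_0^\infty\big(1-\mu(B_{\rho_n}(t,r))\big)^{K_n}\,dr,
 \qquad A=\min_\mu\E\max_tG_\mu(t).
\]
Let $\bar\mu$ be the average of $\mu$ and the uniform measure. Then
$r_n(t;\rho_n,\bar\mu)=0$ for $n\ge n_1$. For $r<r_n(t;\rho_n,\bar\mu)$, the
$n$th integrand is at least $(1-2/K_n)^{K_n}\ge1/16$. It follows that
\begin{equation}\label{eq:MA}
 \MM\le\E\Delta+16A.
\end{equation}

Fan's minimax theorem \cite{Fan} allows one to exchange a minimum over a compact
convex set with a supremum over a convex set, for a function that is continuous
and convex in the first variable and affine in the second. Apply it to
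$\E\sum_t\pi(t)G_\mu(t)$, where $\pi$ ranges over random probability vectors on
$T$. Continuity in $\mu$ holds because $G_\mu\le2^{n_1+1}\Delta$. Drawing a point
from a nearly optimal $\pi$, we obtain a random $\theta\in T$ such that
\begin{equation}\label{eq:theta}
 \E G_\mu(\theta)\ge A/2\qquad\text{for every }\mu.
\end{equation}

\emph{Step 2: deterministic centers.} For $n\ge1$ put
$\gamma_n=K_n^{-3}\E\Delta$. Choose a nonempty nonrandom set $S_n\subset T$ that
minimizes $\E\rho_n(\theta,S)+\gamma_n|S|$, and let $a_n=\rho_n(\theta,S_n)$.
Comparison with a singleton gives $|S_n|\le1+2^nK_n^3\le K_n^4$. Comparison with
$S_n\cup\{t\}$ gives
\begin{equation}\label{eq:optimal}
 \E\big(a_n-\rho_n(\theta,t)\big)_+\le\gamma_n,\qquad t\in T.
\end{equation}

Let $\mu$ be the mixture of the uniform measures on the sets $S_n$, with weights
$2^{-n}$. Each point of $S_n$ has mass at least $K_n^{-5}$. For $r\ge8a_n$, the
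ball $B_{\rho_{n+3}}(\theta,r)$ contains such a point. Since $K_{n+3}=K_n^8$, the
term of index $n+3$ in $G_\mu(\theta)$ is at most
$8a_n+2^{n+3}\Delta\exp(-K_n^3)$. The first three terms sum to at most
$14\Delta$. From \eqref{eq:MA} and \eqref{eq:theta} we conclude that
\begin{equation}\label{eq:Ma}
 \MM\le C\Big(\E\Delta+\sum_{n\ge1}\E a_n\Big).
\end{equation}

\emph{Step 3: the field.} Define
\[
 \phi_n(t)=\big(a_n-\rho_n(\theta,t)-2^{-n}\E\Delta\big)_+,\qquad
 Y_t=\frac14\sum_{n\ge1}\phi_n(t).
\]
For a fixed $t$, inequality \eqref{eq:optimal} gives $\E Y_t\le\frac14\E\Delta$.
By Markov's inequality it also gives
$\Pp\{\phi_n(t)>0\}\le2^nK_n^{-3}\le K_n^{-2}$.

Let $x\ge1$, and choose $k\ge0$ with $2^k\le x<2^{k+1}$. The probability that
$\phi_n(t)$ or $\phi_n(u)$ is nonzero for some $n>k$ is at most
$2\sum_{n>k}K_n^{-2}\le3e^{-x}$. Outside this event, since $\phi_n$ is
$1$-Lipschitz for $\rho_n$,
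\[
 |Y_t-Y_u|\le\frac14\sum_{n=1}^k\rho_n(t,u)\le\rho_k(t,u)
 \le\sqrt x\,d(t,u)+x\,\delta(t,u).
\]
Thus $Y$ is a Bernstein field. Comparing its values at $\theta$ and at a fixed
point, we find
\[
 \Sup\ge\E Y_\theta-\E Y_{t_0}\ge\frac14\Big(\sum_{n\ge1}\E a_n-2\E\Delta\Big).
\]
With \eqref{eq:trivial} and \eqref{eq:Ma}, this gives $\MM\le C\Sup$ and
completes the proof of Theorem~\ref{thm:converse}.\qed

\subsection{The gap between joint and separate balls}

\begin{example}[Two heavy balls that meet in one point]\label{ex:gap}
Let $|T|=2m+1$ with $m\ge3$, and put $L=\log m$. At time zero, split $T$
uniformly at random into a point $\theta$ and two sets $A,B$ of size $m$. Let
$f(\theta)=0$. The points of $A$ make one common step $\pm L^{-1/2}$. Afterwards
the points of $B$ make $m^2$ common steps $\pm1/m$. All signs are independent and
symmetric. Here $\delta=\dre$, and
\[
 d(\theta,A)=\delta(\theta,A)=L^{-1/2},\qquad d(\theta,B)=1,\qquad\delta(\theta,B)=1/m.
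\]
Take $\mu$ uniform. Every $d$-ball of radius $L^{-1/2}$ and every $\delta$-ball
of radius $1/m$ has mass at least $1/3$. Consequently
$\G_\mu(d)+\Lambda_\mu(\delta)\le C$.

On the other hand, $Y_t=\sqrt L\,\ind_{\{t=\theta\}}$ is a Bernstein field for
these metrics. Indeed, $Y_t\ne Y_u$ has probability at most $1/m$, which settles
\eqref{eq:Bernstein} for $x\le L$. For $x>L$, we have
$\sqrt x\,d(\theta,u)+x\,\delta(\theta,u)\ge\sqrt L$ for all $u\ne\theta$. The
diameter is nonrandom, so $\MM\asymp\Sup\ge\sqrt{\log m}$.
\end{example}

Theorem~\ref{thm:separate} therefore fails for Bernstein fields, even when their
metrics are those of a martingale family. The gap in the example has the largest
possible order. If $\bar\nu$ is the average of $\nu$ and the uniform measure,
then $r_n(t;\rho_n,\bar\nu)\le2^nr_n(t;\delta,\bar\nu)+2^{n/2}\Delta_d$, and the
left side vanishes when $K_n\ge2|T|$. Hence
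\[
 \Theta_{\bar\nu}(d,\delta)\le C\Big(\Lambda_\nu(\delta)+\sqrt{\log(e|T|)}\,\G_\mu(d)\Big).
\]

\section{What is proved, and what is left open}

The martingale inequalities are proved for finite parameter sets and finitely
many steps, with constants independent of both sizes. Apart from standard
probability, the paper uses Pinelis's one-step inequality and Fan's minimax
theorem. Continuous time and stochastic convolutions with jumps are not treated.

Theorem~\ref{thm:converse} describes the worst Bernstein field. It is not a lower
bound for an individual martingale family, as Example~\ref{ex:gap} shows. We do
not claim that its additive term $\norm\Delta_{L^2}$ is optimal when the diameter
is widely dispersed.

\begin{orientation}
\textbf{The answer to the question.} If only pairwise tails are known, the two
kinds of balls must meet in sets of large mass. For martingales in one filtration
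they need not, because two neighbors can be spliced. This requires the jump
neighbor to be close on the jumps that could have happened as well as on those
that did.
\end{orientation}

\appendix
\section{Why the realized jumps alone are not enough}

We prove Theorem~\ref{thm:realized}(b). In the construction, some parameters
copy a random walk by guessing a sequence of marks. A lucky guesser has the same
realized jumps as the walk, but almost no predictable variance.

\emph{The family.} Fix $J\ge2$ and a large integer $n$. Divide time into
consecutive blocks of lengths $L_k=n^{3^k}$, $1\le k\le J$. Put
\[
 M_0=0,\quad M_k=L_1+\dots+L_k,\quad N=M_J,\quad q=N^2,\quad
 \beta_k=L_k^{-1/2},\quad\beta_{J+1}=0.
\]
Let $k(i)$ be the block containing $i$. Write $l^-=M_{k(l)-1}$ for $l\ge1$, and
$0^-=0$. Step $i$ reveals a symmetric sign $\varepsilon_i$ and a mark $U_i$
uniform on $\{1,\dots,q\}$, all independent.

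There are three kinds of parameters. The \emph{origin} has zero increments. A
\emph{walker} $(s,l)\in\{\pm1\}\times\{1,\dots,N\}$ has increments
\[
 s\,\beta_{k(i)}\varepsilon_i\ind_{\{l^-<i\le l\}}.
\]
A \emph{guesser}
$(\sigma,y,l)\in\{\pm1\}^J\times\{1,\dots,q\}^N\times\{0,\dots,N\}$ has increments
\[
 \sigma_{k(i)}\beta_{k(i)}\varepsilon_i\ind_{\{i\le l\}}
 \ind_{\{y_a=U_a\text{ for all }a\le\min(i,l^-)\}}.
\]
Changing $\varepsilon_i$ changes the sign of every $i$th increment, so the
differences are conditionally symmetric. Let $\mu$ give mass $1/3$ to the origin,
mass $1/(6JL_{k(l)})$ to the walker $(s,l)$, and the remaining third uniformly
to the guessers.

\emph{The oscillation.} Let $W_k=\beta_k\sum_{k(i)=k}\varepsilon_i$. The guesser
with $y=U$, $l=N$ and the best signs has terminal value $\sum_k|W_k|$. From
$\E W_k^2=1$ and $\E W_k^4\le3$ we get $\E|W_k|\ge3^{-1/2}$. Hence
$\E\osc_Tf_N\ge J/2$.

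\emph{The variance balls.} Up to time $l^-$, a guesser moves at each step with
conditional probability at most $1/q$. These steps contribute at most $J/q$ to
its predictable variance. Afterwards it coincides with a walker or with the
origin, and which of the two is known at time $l^-$. So every parameter lies
within $d$-distance $\eta=\sqrt J/N$ of a walker or of the origin. In particular,
$\Delta_d\le4$.

Walkers with the same sign in block $k$ have squared distance $|l-l'|/L_k$. A
ball of radius $r\le1$ around a walker or the origin therefore has mass at least
$r^2/(6J)$. It follows that every ball of radius $r\in[2\eta,4]$ has mass at
least $r^2/(96J)$. For smaller radii we use $\log(e/\min_t\mu(t))\le CN\log N$.
Altogether,
\[
 \G_\mu(d)\le C\sqrt{\log J}+C\sqrt{\frac{J\log N}{N}}\le C'\sqrt{\log J}
\]
once $n$ is large.

\emph{The realized-jump balls.} On each outcome, the increments of a guesser
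$(\sigma,y,l)$ are $\sigma_{k(i)}\beta_{k(i)}\varepsilon_i\ind_{\{i\le l'\}}$ for
some $l'\le l$. Fix $1\le k\le J$ and put $l''=\min(l',M_k)$. Consider the
guessers $(\sigma,y',l'')$ with $y'_a=U_a$ for all $a\le M_{k-1}$. They pass all
their tests, so they move at exactly the times $i\le l''$. They are thus within
$\dre$-distance $\beta_{k+1}$ of the given guesser, and their total mass is
\[
 \frac{q^{-M_{k-1}}}{3\cdot2^J(N+1)}.
\]
The origin and each walker have mass at least $1/(6JN)$. Since
$\Delta_{\dre}\le2\beta_1$, integration over the radius gives
\[
 \Lambda_\mu(\dre)\le2\beta_1\log\big(6eJ2^J(N+1)\big)+\sum_{k=2}^J\beta_kM_{k-1}\log q.
\]
Now $\beta_kM_{k-1}\le2L_{k-1}^{-1/2}\le2n^{-3/2}$, while $\log N=O(\log n)$ for
fixed $J$. The right-hand side tends to zero as $n\to\infty$, which completes
the proof.\qed

\end{document}
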